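\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathsf E}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gu}{\overline{\gamma}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
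\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{How much may the step sizes of the stochastic reflected\\ forward-backward splitting algorithm oscillate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic reflected forward-backward algorithm is known to converge when its step sizes $\gamma_n$ are small and nondecreasing and the variances are summable. We ask what can replace the monotonicity of the step sizes. Some restriction is needed: every nonconstant periodic sequence, however small and however close to a constant, makes the noiseless algorithm diverge on a linear problem in the plane. We prove almost sure weak convergence when the first differences of $(\gamma_n)$ are square summable, and we give one problem in $\RR^4$ on which convergence fails for a suitable noise whenever the second differences are not. For alternating and for piecewise constant step sizes, this yields a necessary and sufficient condition. Without noise the threshold is different: for $q\le p$, the conditions $(\gamma_n-\gamma)\in\ell^p$ and $(\gamma_{n+1}-\gamma_n)\in\ell^q$ guarantee convergence if and only if $1/p+1/q\ge1/2$. Hence there are step sizes that solve every problem with exact evaluations, but fail under unbiased errors with summable variances.
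\end{abstract}

{\bf Keywords:} monotone inclusion, operator splitting, reflected method, stochastic error, variable step size, quadratic variation, parametric resonance

{\bf Mathematics Subject Classifications (2020)}: 47H05, 47J25, 62L20, 65K15

\section{Introduction}

Let $\HH$ be a separable real Hilbert space, let $A\colon\HH\to2^\HH$ be maximally monotone, and let $B\colon\HH\to\HH$ be monotone and $\mu$-Lipschitzian. Monotone variational inequalities and many saddle point problems take the form
\begin{equation}\label{e:prob}
\text{find $\overline x\in\HH$ such that } 0\in(A+B)\overline x,
\end{equation}
and we assume throughout that a solution exists. Tseng's forward-backward-forward method \cite{Tseng} solves \eqref{e:prob} with two evaluations of $B$ per iteration. The forward-reflected-backward method \cite{MT},
\begin{equation}\label{e:FRB}
x_{n+1}=(\Id+\gamma_nA)^{-1}\big(x_n-\gamma_nBx_n-\gamma_{n-1}(Bx_n-Bx_{n-1})\big),
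\end{equation}
needs only one. So does the reflected forward-backward method \cite{Mal,CV},
\begin{equation}\label{e:RFB}
x_{n+1}=(\Id+\gamma_nA)^{-1}\big(x_n-\gamma_nB(2x_n-x_{n-1})\big).
\end{equation}
Nguyen and V\~u \cite{NV} introduced a stochastic version of \eqref{e:RFB}, in which $B(2x_n-x_{n-1})$ is replaced by an unbiased estimate.

Tseng's method, its stochastic version \cite{Vu}, and \eqref{e:FRB} converge for \emph{every} sequence of step sizes in a suitable compact interval. The known results for \eqref{e:RFB} are more restrictive. The step size is constant in \cite{CV}. In \cite[Theorem~3.5(i)]{NV}, almost sure weak convergence under summable variances is obtained for nondecreasing step sizes in $]0,(\sqrt2-1)/\mu[$ such that
\begin{equation}\label{e:tau}
\inf_n\big(2/\gamma_n-1/\gamma_{n-1}-\mu(1+\sqrt2)\big)>0.
\end{equation}
When $A$ is a normal cone and there is no noise, Shehu \cite[Theorem~6.1]{Sh1} recently allowed step sizes of bounded variation in a compact subset of $]0,1/(5\mu)]$. It is observed in \cite[Remark~3.6]{NV} that \eqref{e:tau} holds for all sequences in a short enough interval, monotone or not. One may therefore suspect that monotonicity and bounded variation are artifacts of the proofs.

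The purpose of this paper is to find out how much oscillation the method tolerates. We take the step sizes in a compact subset of $]0,1/(2\mu)[$, since constant steps already fail from $1/(2\mu)$ on \cite{Sh2}. With $\delta_n=\gamma_n-\gamma_{n-1}$, the answer is as follows.
\begin{enumerate}
\item Under summable variances, $\sum\delta_n^2<\infty$ is sufficient for convergence on all problems, and $\sum(\delta_{n+1}-\delta_n)^2<\infty$ is necessary. The two conditions coincide for alternating and for piecewise constant step sizes.
\item Without noise, $\sum_{n<N}\delta_n^2=\mathcal O(\sqrt N)$ is necessary. For $q\le p$, the conditions $(\gamma_n-\gamma)\in\ell^p$ and $(\delta_n)\in\ell^q$ are sufficient exactly when $1/p+1/q\ge1/2$.
\item If $A$ is a subdifferential, it is enough that $\limsup|\delta_n|$ be small.
\end{enumerate}
For instance, for $\gamma_n=\gamma+\eta(-1)^n(n+1)^{-a}$, the critical exponent is $a=1/4$ without noise and $a=1/2$ with noise.

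Section~\ref{s:nota} fixes the notation and contains two lemmas on sequences. The sufficient conditions are proved in Section~\ref{s:conv}. In Section~\ref{s:div} we construct the divergent examples and deduce the sharp thresholds.

\section{Notation and Background}\label{s:nota}

The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$, the resolvent of $A$ is $J_A=(\Id+A)^{-1}$, and $\zer(A+B)$ is the solution set of \eqref{e:prob}. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$. We regard complex Hilbert spaces as real ones, by taking the real part of the scalar product.

We use three facts from \cite{BC}. A continuous monotone operator defined on all of $\HH$ is maximally monotone. The sum $A+B$ is maximally monotone. The graph of a maximally monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$.

Random variables are defined on a probability space with a filtration $(\FF_n)_{n\in\NN}$.

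\begin{lemma}[{\cite[Theorem 1]{RS}}]\label{l:RS}
Let $(\Psi_n)$, $(G_n)$, $(\tau_n)$ and $(\tau'_n)$ be nonnegative adapted sequences such that, almost surely, $\sum(\tau_n+\tau_n')<\infty$ and
$\E[\Psi_{n+1}|\FF_n]\le(1+\tau_n)\Psi_n+\tau'_n-G_n$ for every $n$. Then, almost surely, $(\Psi_n)$ converges and $\sum G_n<\infty$.
\end{lemma}

The next lemma will provide the weights of a Lyapunov function.

\begin{lemma}\label{l:weight}
Let $q\in\left]2,\infty\right[$, $(\delta_n)\in\ell^q$ and $c,C,\lambda_{n_0}>0$, and define
\begin{equation}\label{e:ric}
(\forall n\ge n_0)\quad\lambda_{n+1}=\frac{\lambda_n}{1+C\delta_n^2}+\frac c2 .
\end{equation}
Then $\lambda_n=\mathcal O(n)$ and $(1/\lambda_n)\in\ell^{q/2}$.
\end{lemma}

\begin{proof}
The first claim is clear. The sequence $u_n=1/\lambda_n$ is bounded, and
$u_{n+1}\le u_n(1+C\delta_n^2)/(1+cu_n/2)$. Set $k=q/2-1>0$. Since $(u_n)$ and $(\delta_n)$ are bounded, there are $c_1,C_1>0$ such that $(1+C\delta_n^2)^k\le1+C_1\delta_n^2$ and $(1+cu_n/2)^{-k}\le1-c_1u_n$. By Young's inequality, for some $C_2$,
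\[
u_{n+1}^k\le u_n^k+C_1\delta_n^2u_n^k-c_1u_n^{k+1}\le u_n^k+C_2|\delta_n|^q-\tfrac{c_1}{2}u_n^{q/2}.
\]
Summing over $n$ gives the second claim.
\end{proof}

\section{Algorithm and convergence}\label{s:conv}

Throughout, $(\gamma_n)_{n\in\NN}$ is a deterministic sequence in $[\gl,\gu]$, where $0<\gl<\gu<1/(2\mu)$, and $\delta_n=\gamma_n-\gamma_{n-1}$ for $n\ge1$. The following is the method of \cite{NV}, with a filtration that also records the past estimates.

\begin{algorithm}\label{a:main}
Let $x_{-1},x_0$ be square integrable and $\FF_0$-measurable. Iterate
\begin{equation}\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=2x_n-x_{n-1}\\
r_n=By_n+\xi_n\\
x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nr_n),
\end{array}\right.
\end{equation}
where $\xi_n$ is square integrable, $\FF_{n+1}$-measurable, and $\E[\xi_n|\FF_n]=0$. We set $\sigma_n^2=\E[\|\xi_n\|^2|\FF_n]$.
\end{algorithm}

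\begin{definition}
The sequence $(\gamma_n)$ is \emph{admissible} if, for every problem \eqref{e:prob} with the given constant $\mu$, all initial points, and every noise with $\sum\sigma_n^2<\infty$ a.s., the iterates converge weakly a.s.\ to a $\zer(A+B)$-valued random variable. It is \emph{deterministically admissible} if this holds whenever $\xi_n\equiv0$.
\end{definition}

Replacing $(A,B,\xi_n,\gamma_n)$ by $(A/\mu,B/\mu,\xi_n/\mu,\mu\gamma_n)$ does not change the iterates. \emph{In all lemmas and proofs below we therefore take $\mu=1$}, so that $\gu<1/2$. For $n\ge1$, set
\begin{equation}\label{e:not}
\begin{cases}
d_n=x_n-x_{n-1},\qquad v_n=d_n/\gamma_{n-1},\qquad h_n=x_{n+1}-y_n=d_{n+1}-d_n,\\
e_n=Bx_n-r_{n-1},\qquad w_n=e_n-v_n,\qquad R_n=\|w_n\|^2+\|e_n\|^2 .
\end{cases}
\end{equation}
Since $-v_n-r_{n-1}\in Ax_n$, we have
\begin{equation}\label{e:basic}
w_n\in(A+B)x_n,\qquad\|e_{n+1}\|\le\|h_n\|+\|\xi_n\|,\qquad4\|d_n\|^2\le\|v_n\|^2\le2R_n .
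\end{equation}

We begin with two one-step estimates. The first concerns $R_n$. Potentials of this type were used with constant steps in \cite{CZ,TD}, and the way we complete the square appears, for an anchored method, in \cite[Lemma~2.2]{SHARP}. What matters here is that a change of step size costs $\delta_n^2$ rather than $|\delta_n|$.

\begin{lemma}\label{l:res}
There are $c,C>0$, depending only on $\gl$ and $\gu$, such that
\begin{equation}\label{e:res}
(\forall n\ge1)\quad R_{n+1}\le(1+C\delta_n^2)R_n-c\|h_n\|^2+C\|\xi_n\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $A+B$ is monotone, $\scal{w_{n+1}-w_n}{v_{n+1}}\ge0$. Hence
\[
\|w_{n+1}\|^2-\|w_n\|^2\le\|w_{n+1}+v_{n+1}\|^2-\|w_n+v_{n+1}\|^2=\|e_{n+1}\|^2-\|e_n+v_{n+1}-v_n\|^2 .
\]
As $\|e_n\|^2+\|e_n+v_{n+1}-v_n\|^2\ge\frac12\|v_{n+1}-v_n\|^2$, we obtain
\begin{equation}\label{e:res1}
R_{n+1}\le R_n+2\|e_{n+1}\|^2-\tfrac12\|v_{n+1}-v_n\|^2 .
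\end{equation}
Moreover, $\gamma_n(v_{n+1}-v_n)=h_n-\delta_nv_n$. For $\eta\in\left]0,1\right[$, Young's inequality and \eqref{e:basic} give
\[
\gu^2\|v_{n+1}-v_n\|^2\ge(1-\eta)\|h_n\|^2-\frac2\eta\delta_n^2R_n,\qquad
\|e_{n+1}\|^2\le(1+\eta)\|h_n\|^2+\frac2\eta\|\xi_n\|^2 .
\]
Because $\gu<1/2$, we can fix $\eta$ with $(1-\eta)/(2\gu^2)>2(1+\eta)$. Inserting these bounds in \eqref{e:res1} proves \eqref{e:res}.
\end{proof}

For the second estimate, we split the step sizes into a slowly varying part and a remainder:
\begin{equation}\label{e:split}
\gamma_n=\tilde\gamma_n+\eps_n,\qquad\tilde\gamma_n\in[\gl,\gu],\qquad\tilde\delta_n=\tilde\gamma_n-\tilde\gamma_{n-1}.
\end{equation}
Given $x\in\zer(A+B)$, set $z_n=x_n-x$ and $a_n=w_n-Bx_n+Bx\in Ax_n+Bx$, and define
\begin{equation}
\begin{cases}
\pi_n=\scal{a_n}{z_n},\qquad g_n=\scal{Bx_n-Bx}{d_n},\\
U_n=\|z_n\|^2+2\tilde\gamma_{n-1}g_n,\qquad\chi_n=-2\gamma_n\scal{\xi_n}{y_n-x}.
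\end{cases}
\end{equation}
Note that $\pi_n\ge0$ because $A$ is monotone, that $|g_n|\le\|z_n\|\|d_n\|$, and that $\E[\chi_n|\FF_n]=0$.

\begin{lemma}\label{l:dist}
There are $c,C>0$, depending only on $\gl$ and $\gu$, such that for every $n\ge1$
\begin{equation}\label{e:dist}
U_{n+1}+c(R_{n+1}+\pi_{n+1})\le U_n+2\tilde\delta_ng_n+2|\eps_n|\|z_n\|\|h_n\|+C\big(\|h_n\|^2+\|\xi_n\|^2\big)+\chi_n .
\end{equation}
\end{lemma}

\begin{proof}
We have $d_{n+1}=-\gamma_n(a_{n+1}+r_n-Bx)$ and $z_{n+1}=(y_n-x)+h_n$. Using the monotonicity of $B$, the bound $\|r_n-Bx_n\|\le\|d_n\|+\|\xi_n\|$, and $2\gamma_n\le1$, we get
\begin{align*}
\|z_{n+1}\|^2-\|z_n\|^2+\|d_{n+1}\|^2+2\gamma_n\pi_{n+1}
&=-2\gamma_n\scal{r_n-Bx}{y_n-x}-2\gamma_n\scal{r_n-Bx}{h_n}\\
&\le\chi_n+(\|d_n\|+\|\xi_n\|)\|h_n\|-2\gamma_n\scal{Bx_n-Bx}{h_n}.
\end{align*}
We split $\gamma_n$ in the last term according to \eqref{e:split}. The part with $\eps_n$ is at most $2|\eps_n|\|z_n\|\|h_n\|$. For the part with $\tilde\gamma_n$, we use
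\[
\scal{Bx_n-Bx}{h_n}=g_{n+1}-g_n-\scal{Bx_{n+1}-Bx_n}{d_{n+1}}\ge g_{n+1}-g_n-\|d_{n+1}\|^2 .
\]
With $\nu=1-2\gu>0$, this yields
\[
U_{n+1}+\nu\|d_{n+1}\|^2+2\gl\pi_{n+1}\le U_n+2\tilde\delta_ng_n+2|\eps_n|\|z_n\|\|h_n\|+(\|d_n\|+\|\xi_n\|)\|h_n\|+\chi_n .
\]
Since $\|d_n\|\le\|d_{n+1}\|+\|h_n\|$, the term $(\|d_n\|+\|\xi_n\|)\|h_n\|$ is at most $\frac\nu2\|d_{n+1}\|^2$ plus a constant multiple of $\|h_n\|^2+\|\xi_n\|^2$. It remains to note that
\[
R_{n+1}\le2\|v_{n+1}\|^2+3\|e_{n+1}\|^2\le2\gl^{-2}\|d_{n+1}\|^2+6\|h_n\|^2+6\|\xi_n\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{t:conv}
There is $\overline\delta>0$, depending only on $\mu$, $\gl$ and $\gu$, with the following property. Suppose that one of the following holds.
\begin{enumerate}
\item\label{t:i} $\sum\delta_n^2<\infty$, and $\sum\sigma_n^2<\infty$ a.s.
\item\label{t:ii} There are a decomposition \eqref{e:split} and $p,q\in\left]2,\infty\right[$ such that
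\[
(\tilde\delta_n)\in\ell^2,\qquad(\eps_n)\in\ell^p,\qquad(\delta_n)\in\ell^q,\qquad\frac1p+\frac1q\ge\frac12,
\]
and $\sum n\sigma_n^2<\infty$ a.s.
\item\label{t:iii} $A=\partial f$ with $f\in\Gamma_0(\HH)$, $\limsup|\delta_n|<\overline\delta$, and $\sum\sigma_n^2<\infty$ a.s.
\end{enumerate}
Then the sequence $(x_n)$ generated by Algorithm~\ref{a:main} converges weakly a.s.\ to a $\zer(A+B)$-valued random variable.
\end{theorem}

\begin{proof}
Fix $0<c\le1\le C$ for which both \eqref{e:res} and \eqref{e:dist} hold, and set $\Lambda=4C/c$ and $\overline\delta=c/(12C)$. In all three cases there is $n_0\ge2$ such that $|\delta_n|\le\overline\delta$ for $n\ge n_0$. We consider only such $n$. Then $C\delta_n^2\le1$ and $\Lambda C\delta_n^2\le c/2$.

In cases \ref{t:i} and \ref{t:iii}, take $\tilde\gamma_n=\gamma_n$, $\eps_n=0$ and $\lambda_n=\Lambda$. In case \ref{t:ii}, define $(\lambda_n)$ by \eqref{e:ric} with $\lambda_{n_0}=\Lambda$. Put $\lambda_n'=\lambda_n/(1+C\delta_n^2)$. Since $\Lambda/(1+C\delta_n^2)\ge\Lambda-c/2$, in each case
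\begin{equation}\label{e:w1}
\lambda_n\ge\Lambda,\qquad\lambda_{n+1}\le\lambda'_n+c/2,\qquad c\lambda_n'-C\ge c\lambda_n/4 .
\end{equation}
Furthermore,
\begin{equation}\label{e:w2}
\sum\eps_n^2/\lambda_n<\infty\qquad\text{and}\qquad\sum\lambda_n\sigma_n^2<\infty\quad\text{a.s.}
\end{equation}
This is immediate in cases \ref{t:i} and \ref{t:iii}. In case \ref{t:ii} it follows from Lemma~\ref{l:weight} and H\"older's inequality, because $(\eps_n^2)\in\ell^{p/2}$, $(1/\lambda_n)\in\ell^{q/2}$ and $2/p+2/q\ge1$.

Let $x\in\zer(A+B)$ and set $G_n=\frac c2(R_n+\pi_n)$. We add $\lambda'_n$ times \eqref{e:res} to \eqref{e:dist}, and use \eqref{e:w1} together with
$2|\eps_n|\|z_n\|\|h_n\|-\frac{c\lambda_n}4\|h_n\|^2\le\frac{4\eps_n^2}{c\lambda_n}\|z_n\|^2$. The result is
\begin{equation}\label{e:master}
U_{n+1}+\lambda_{n+1}R_{n+1}+G_{n+1}\le U_n+\lambda_nR_n+2\tilde\delta_ng_n+\frac{4\eps_n^2}{c\lambda_n}\|z_n\|^2+2C\lambda_n\|\xi_n\|^2+\chi_n .
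\end{equation}
We claim that there is a summable deterministic sequence $\tau_n\ge0$ such that
\begin{equation}\label{e:claim}
2|\tilde\delta_ng_n|\le\tfrac13(G_n+G_{n-1})+\tau_n\|z_n\|^2 .
\end{equation}
In cases \ref{t:i} and \ref{t:ii}, this follows from
\[
2|\tilde\delta_ng_n|\le|\tilde\delta_n|\|z_n\|\sqrt{2R_n}\le\frac c6R_n+\frac3c\tilde\delta_n^2\|z_n\|^2 .
\]
In case \ref{t:iii}, the convex function $F=f-f(x)+\scal{Bx}{\cdot-x}$ is nonnegative, vanishes at $x$, and satisfies $a_k\in\partial F(x_k)$. Thus $0\le F(x_k)\le\pi_k$, and
\[
\scal{a_n}{d_n}\ge F(x_n)-F(x_{n-1})\ge-\pi_{n-1},\qquad
\scal{a_{n-1}}{d_n}\le F(x_n)-F(x_{n-1})\le\pi_n .
\]
By the monotonicity of $B$, we have $\scal{w_{n-1}-a_{n-1}}{d_n}\le g_n=\scal{w_n-a_n}{d_n}$. Therefore
$|g_n|\le R_n+R_{n-1}+\pi_n+\pi_{n-1}=\frac2c(G_n+G_{n-1})$. As $|\delta_n|\le c/12$, \eqref{e:claim} holds with $\tau_n=0$.

Now set $\Psi_n=U_n+\lambda_nR_n+G_n+\frac13G_{n-1}$. Since $2\tilde\gamma_{n-1}|g_n|\le\frac12\|z_n\|^2+\frac14R_n$ and $\lambda_n\ge4$, we have $\Psi_n\ge\frac12\|z_n\|^2$. Hence \eqref{e:master} and \eqref{e:claim} give
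\[
\E[\Psi_{n+1}|\FF_n]\le\Big(1+2\tau_n+\frac{8\eps_n^2}{c\lambda_n}\Big)\Psi_n+2C\lambda_n\sigma_n^2-\frac13G_n .
\]
By \eqref{e:w2} and Lemma~\ref{l:RS}, almost surely $(\Psi_n)$ converges and $\sum G_n<\infty$. Consequently, almost surely, $(x_n)$ is bounded, $R_n\to0$, $g_n\to0$, and
\begin{equation}\label{e:opial}
\|x_n-x\|^2+\lambda_nR_n\quad\text{converges.}
\end{equation}

Work on an event of probability one on which these properties hold for all $x$ in a countable dense subset of $\zer(A+B)$. The term $\lambda_nR_n$ does not depend on $x$. Subtracting two instances of \eqref{e:opial} thus shows that $\scal{x_n}{x-x'}$ converges for $x,x'$ in the dense subset and, by boundedness, for all $x,x'\in\zer(A+B)$. Since $(A+B)x_n\ni w_n\to0$, every weak sequential cluster point of $(x_n)$ is a solution. For two such points $x,x'$ we get $\scal{x}{x-x'}=\scal{x'}{x-x'}$, that is, $x=x'$. So $(x_n)$ converges weakly, and the limit is measurable because $\HH$ is separable.
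\end{proof}

\begin{remark}
We compare Theorem~\ref{t:conv} with earlier results.
\begin{enumerate}
\item Monotone step sizes \cite{NV} and step sizes of bounded variation \cite{Sh1} have $(\delta_n)\in\ell^1$, and so they converge. Condition \ref{t:i} also allows sequences without a limit, such as $\gamma+\eta\sin(n^b)$ with $0<b<1/2$.
\item Condition \ref{t:ii} covers exact evaluations. With $p=q=4$, it shows that $\sum|\gamma_n-\gamma|^4<\infty$ implies deterministic admissibility.
\item Condition \ref{t:iii} applies to variational inequalities and to the primal-dual scheme of \cite[Section~4]{NV}. For such problems, each $\gamma\in\left]0,1/(2\mu)\right[$ has a neighborhood in which the step sizes can be chosen arbitrarily.
\end{enumerate}
\end{remark}

\section{Divergence and sharp thresholds}\label{s:div}

In all our examples, $B$ is linear and skew with $\|B\|=1$, and $A=M-B$, where $M\colon\HH\to\HH$ is monotone and Lipschitzian. Then $A$ is maximally monotone, $A+B=M$, and \eqref{e:algo} is equivalent to
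\begin{equation}\label{e:red}
x_{n+1}-x_n+\gamma_nMx_{n+1}=\gamma_nB(x_{n+1}-2x_n+x_{n-1})-\gamma_n\xi_n .
\end{equation}
This is the proximal point iteration for $M$, perturbed by a second difference. The perturbation telescopes if $\gamma_n$ is constant. Otherwise it can accumulate.

Our first example uses absolute values to turn unbiased noise into a deterministic signal, which is then matched to the oscillation of the step sizes.

\begin{theorem}\label{t:noise}
There is a problem \eqref{e:prob} in $\RR^4$, with $B$ linear and $A$ piecewise linear, that has the following property. If $\sum(\delta_{n+1}-\delta_n)^2=\infty$, then for every $\eta>0$ there is an unbiased noise with $\sum\|\xi_n\|^2\le\eta$ a.s.\ for which Algorithm~\ref{a:main}, started at a solution, satisfies $\|x_n\|\to\infty$ a.s. In particular, every admissible sequence satisfies $\sum(\delta_{n+1}-\delta_n)^2<\infty$.
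\end{theorem}

\begin{proof}
Define
\[
B(\theta,t,u,u')=(t,-\theta,0,0),\qquad M(\theta,t,u,u')=(0,\;t-|u|+|u'|,\;u,\;u').
\]
The operator $M$ is monotone because $a^2+b^2+b'^2\ge|a|(|b|+|b'|)$ for all real $a,b,b'$. Its zero set is $\RR\times\{0\}^3$. Let $x_{-1}=x_0=0$. For a noise whose first two coordinates vanish, \eqref{e:red} reads
\begin{align}
\theta_{n+1}-\theta_n&=\gamma_n(t_{n+1}-2t_n+t_{n-1}),\label{e:n1}\\
|u_{n+1}|-|u'_{n+1}|&=\varphi_n:=t_{n+1}+(t_{n+1}-t_n)/\gamma_n+\theta_{n+1}-2\theta_n+\theta_{n-1},\label{e:n2}\\
\gamma_n\xi_n&=\big(0,\;0,\;u_n-(1+\gamma_n)u_{n+1},\;u'_n-(1+\gamma_n)u'_{n+1}\big).\label{e:n3}
\end{align}
We construct a solution of this system in which $(\theta_n)$ and $(t_n)$ are deterministic.

For $n\ge1$, put $\kappa_n=\delta_{n+1}-\delta_n$ and $t_n=\eta'\kappa_n/(1+\sum_{k=1}^n\kappa_k^2)$, where $\eta'>0$. By the Abel--Dini theorem, $(t_n)\in\ell^2$ and $\sum\kappa_nt_n=+\infty$. Define $(\theta_n)$ by \eqref{e:n1}. Summation by parts gives
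\[
\theta_{N+1}=\sum_{n=1}^N\kappa_nt_n+\gamma_Nt_{N+1}-\gamma_{N+1}t_N\longrightarrow+\infty .
\]
On the other hand, $(\theta_{n+1}-\theta_n)\in\ell^2$ by \eqref{e:n1}, and hence $(\varphi_n)\in\ell^2$. Let
\[
m_0=0,\qquad m_{n+1}=\frac{m_n}{1+\gamma_n}+|\varphi_n| .
\]
Then $m_{n+1}\le\sum_{k=0}^n(1+\gl)^{k-n}|\varphi_k|$, so that $(m_n)\in\ell^2$.

Let $\FF_n=\sigma(x_0,\dots,x_n)$, and suppose that $|u_n|,|u'_n|\le m_n$. Let $\varphi_n^+$ and $\varphi_n^-$ be the positive and negative parts of $\varphi_n$. Conditionally on $\FF_n$, draw
\[
u_{n+1}=\pm\Big(\frac{m_n}{1+\gamma_n}+\varphi_n^+\Big),\qquad u'_{n+1}=\pm\Big(\frac{m_n}{1+\gamma_n}+\varphi_n^-\Big),
\]
choosing the probabilities of the signs so that the conditional means are $u_n/(1+\gamma_n)$ and $u'_n/(1+\gamma_n)$. This is possible because each prescribed mean lies between the two available values. Then \eqref{e:n2} holds and $|u_{n+1}|,|u'_{n+1}|\le m_{n+1}$. Finally, define $\xi_n$ by \eqref{e:n3}. It satisfies $\E[\xi_n|\FF_n]=0$ and $\|\xi_n\|\le3(m_n+m_{n+1})/\gl$. Since $(m_n)$ is proportional to $\eta'$, a small $\eta'$ gives $\sum\|\xi_n\|^2\le\eta$.
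\end{proof}

We now turn to exact evaluations. Set $Q_N=\sum_{n=1}^{N-1}\delta_n^2$. Pairs of planar rotations were studied in \cite{Sh2} with constant steps. We use a pair that almost cancels.

\begin{lemma}\label{l:plane}
Let $\HH=\CC$, $Bx=ix$ and $Mx=isx$, where $0<s\le1/4$. If $\xi_n\equiv0$ and $x_{-1}=x_0=1$, then
\begin{equation}\label{e:plane}
(\forall N\ge1)\quad\log|x_N|\ge\frac{sQ_N}{16}-11s^2N .
\end{equation}
\end{lemma}

\begin{proof}
Define $\rho_0=0$ and $\rho_{n+1}=-i\gamma_n(s+\rho_n)/(1-i\gamma_n(1+\rho_n))$. If $|\rho_n|\le2s$, then the denominator has real part at least $3/4$, and so $|\rho_{n+1}|\le2s$. Thus $|\rho_n|\le2s$ for all $n$. With $\eta_n=\rho_{n+1}-\rho_n$, the recursion can be written as
\begin{equation}\label{e:rho}
\rho_{n+1}=-i\gamma_n(s-\eta_n-\rho_n\rho_{n+1}).
\end{equation}
The solution of \eqref{e:red} is given by $x_{n+1}=x_n/(1-\rho_{n+1})$, because for this sequence \eqref{e:red} divided by $x_{n+1}$ is \eqref{e:rho}.

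Multiply \eqref{e:rho} by $i\overline{\rho_{n+1}}/\gamma_n$ and take real parts. The step size disappears:
\[
s\re\rho_{n+1}=\re(\overline{\rho_{n+1}}\,\eta_n)+|\rho_{n+1}|^2\re\rho_n\ge\tfrac12\big(|\rho_{n+1}|^2-|\rho_n|^2+|\eta_n|^2\big)-8s^3 .
\]
Let $H=\sum_{n=0}^{N-1}|\eta_n|^2$. Since $-\log|1-\rho|\ge\re\rho-|\rho|^2/2$, summation gives
\begin{equation}\label{e:H}
\log|x_N|\ge\frac H{2s}-10s^2N .
\end{equation}
Subtracting two consecutive instances of \eqref{e:rho}, we find $s|\delta_n|\le\frac32|\eta_n|+\frac12|\eta_{n-1}|+4s^2$. Hence $s\sqrt{Q_N}\le2\sqrt H+4s^2\sqrt N$, and so $H\ge s^2Q_N/8-4s^4N$. Together with \eqref{e:H}, this proves \eqref{e:plane}.
\end{proof}

\begin{theorem}\label{t:plane}
The following hold.
\begin{enumerate}
\item\label{t:pi} Suppose that $\liminf Q_N/N>0$, as is the case for every nonconstant periodic sequence. Then \eqref{e:RFB} diverges geometrically on a linear problem in $\RR^2$ that has a unique solution.
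\item\label{t:pii} Every deterministically admissible sequence satisfies $Q_N=\mathcal O(\sqrt N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:pi}: Apply Lemma~\ref{l:plane} with $0<s<\frac1{176}\liminf Q_N/N$.

\ref{t:pii}: Suppose that $Q_N^2/N$ is unbounded. For each $N$ with $Q_N>0$, take the problem of Lemma~\ref{l:plane} with $s=Q_N/(352N)$, and form the Hilbert direct sum of these problems. With $x_{-1}=x_0$, the bounded linear map $x_0\mapsto x_N$ has norm at least $\exp(Q_N^2/(11264N))$ for these $N$. By the uniform boundedness principle, some $x_0$ generates an unbounded sequence.
\end{proof}

Theorem~\ref{t:plane} shows that Theorem~\ref{t:conv}\ref{t:ii} is sharp when $p=q$. For $p>q$ we must exploit slow oscillations. If the step sizes oscillate with amplitude $\eps$ and frequency $\omega$, Lemma~\ref{l:plane} provides a growth rate of order $\eps^4\omega^4$. The next lemma raises this to $\eps^4\omega^2$ by adding a second rotation that resonates with the step sizes. We look for a Floquet solution in Fourier form, as in the classical theory of parametric resonance, but we treat the operator $M$ as the unknown. Let $B_0\colon\CC^2\to\CC^2\colon(a,b)\mapsto(b,-a)$.

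\begin{lemma}\label{l:floq}
Let $\gamma\in\left]0,1/2\right[$. Let $\eps>0$ be small enough and let $P\in\NN$ be large enough, both depending only on $\gamma$. Set
\[
\omega=2\pi/P,\qquad s=\gamma^2\eps^2\omega/2,\qquad\zeta=1-is .
\]
Then there are $\alpha,\beta\in\CC$, with positive real parts and moduli at most $\gamma$, and a nonzero $P$-periodic sequence $(\phi_n)_{n\in\ZZ}$ in $\CC^2$, such that $x_n=\zeta^n\phi_n$ satisfies
\begin{equation}\label{e:floq}
(1+2\eps\cos n\omega)(x_n-x_{n-1})+\diag(\alpha,\beta)x_n=\gamma B_0(x_n-2x_{n-1}+x_{n-2}).
\end{equation}
\end{lemma}

\begin{proof}
Indices $k,l$ range over $\ZZ/P\ZZ$, and $|k|$ is the cyclic distance from $k$ to $0$. The symbols $o$ and $\mathcal O$ refer to $(\eps,\omega)\to(0,0)$ and are uniform in the indices. No relation between $\eps$ and $\omega$ is assumed. Put
\[
D_k=1-\zeta^{-1}e^{-ik\omega}=(1-e^{-ik\omega})+e^{-ik\omega}D_0 .
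\]
Since $s=o(\omega)$, we have
\begin{equation}\label{e:D1}
\begin{gathered}
1/D_0=1+i/s,\qquad D_{\pm1}=\pm i\omega(1+o(1)),\qquad|D_k|\le\min\{2,|k|\omega+s\},\\
|D_k-D_l|\ge(1-o(1))\omega\quad(k\ne l).
\end{gathered}
\end{equation}
As $1-|\zeta|^{-2}=|D_0|^2$, it follows that
\begin{equation}\label{e:D2}
|D_k|\ge(1-o(1))\omega,\qquad\re\frac1{D_k}=\frac12+\frac{|D_0|^2}{2|D_k|^2}=\frac12+o(1)\qquad(k\ne0).
\end{equation}
For $\phi_n=\sum_ke^{ikn\omega}D_k^{-1}(V_k,W_k)$, equation \eqref{e:floq} holds if, for every $k$,
\begin{align}
(1+\alpha/D_k)V_k+\eps(V_{k-1}+V_{k+1})&=\gamma D_kW_k,\label{e:V}\\
(1+\beta/D_k)W_k+\eps(W_{k-1}+W_{k+1})&=-\gamma D_kV_k.\label{e:W}
\end{align}

\emph{Existence.} Fix $K>1$ with $2\gamma+6/K<1$. Let $\mathcal K$ be the compact convex set of all $(V,W)\in\CC^P\times\CC^P$ such that
\[
V_0=1,\qquad W_1=-\gamma\eps,\qquad|W_0|\le\eps,\qquad|V_k|,|W_k|\le(K\eps)^{|k|}\quad(k\ne0).
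\]
For $(V,W)\in\mathcal K$, define $\alpha$ by \eqref{e:V} with $k=0$, and $\beta$ by \eqref{e:W} with $k=1$. Uniformly on $\mathcal K$,
\begin{equation}\label{e:ab}
\begin{aligned}
\alpha&=-D_0\big(1+\eps(V_{-1}+V_1)-\gamma D_0W_0\big)=-D_0(1+o(1))=is(1+o(1)),\\
\beta&=-D_1\Big(1+\frac{\eps(W_0+W_2)+\gamma D_1V_1}{W_1}\Big)=-D_1(1+o(1))=-i\omega(1+o(1)).
\end{aligned}
\end{equation}
In particular, $|\alpha|,|\beta|\le\gamma$. Define $(V',W')$ by $V'_0=1$, $W_1'=-\gamma\eps$, and
\begin{align*}
V'_k&=\frac{D_k}{D_k+\alpha}\big(\gamma D_kW_k-\eps(V_{k-1}+V_{k+1})\big)&&(k\ne0),\\
W'_k&=\frac{D_k}{D_k+\beta}\big(-\gamma D_kV_k-\eps(W_{k-1}+W_{k+1})\big)&&(k\ne1).
\end{align*}
By \eqref{e:D1} and \eqref{e:ab}, the denominators have modulus at least $(1-o(1))\omega$. Hence each of the two fractions, call it $\vartheta$, satisfies $|\vartheta|\le3$. Also $|\vartheta D_k|\le2+o(1)$, since $\vartheta D_k$ equals $D_k-\alpha\vartheta$ or $D_k-\beta\vartheta$. For $k\ne0$, the quantities just defined are therefore bounded by
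\[
(2\gamma+o(1))(K\eps)^{|k|}+6\eps(K\eps)^{|k|-1}\le(K\eps)^{|k|}.
\]
Moreover, $W'_0=\mathcal O(s/\omega)\,\mathcal O(s+\eps^2)=\mathcal O(\eps^4)$. Thus $(V,W)\mapsto(V',W')$ is a continuous self-map of $\mathcal K$. By Brouwer's theorem it has a fixed point, which solves \eqref{e:V} and \eqref{e:W} for all $k$. At this point, the formulas above give
\begin{equation}\label{e:asym}
V_{\pm1}=-\eps(1+o(1)),\qquad W_1=-\gamma\eps,\qquad W_{-1}=o(\eps),\qquad W_0=\mathcal O(\eps^4).
\end{equation}

\emph{Signs of the real parts.} Let $S=\sum_k|V_k|^2/D_k$ and $T=\sum_k|W_k|^2/D_k$. Multiply \eqref{e:V} by $\overline{V_k}$ and \eqref{e:W} by $\overline{W_k}$, sum over $k$, and take imaginary parts. The sums that carry the factor $\eps$ are real, and so
\begin{equation}\label{e:im}
\begin{aligned}
\im(\alpha S)&=\gamma\im\textstyle\sum_kD_kW_k\overline{V_k}=2s+o(s),\\
\im(\beta T)&=-\gamma\im\textstyle\sum_kD_kV_k\overline{W_k}=-2s+o(s).
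\end{aligned}
\end{equation}
Indeed, in both sums the term $k=1$ equals $i\gamma\eps^2\omega(1+o(1))$, the terms $k=0$ and $k=-1$ are $o(\eps^2\omega)$ by \eqref{e:asym}, and the remaining terms total $\mathcal O\big(\omega\sum_{j\ge2}j(K\eps)^{2j}\big)=\mathcal O(\eps^4\omega)$. By \eqref{e:D1}, \eqref{e:D2} and \eqref{e:asym}, the real and imaginary parts of $S$ are dominated by the term $k=0$, and those of $T$ by the term $k=1$:
\[
\re S=1+o(1),\quad\im S=\frac{1+o(1)}s,\quad\re T=\frac{\gamma^2\eps^2}2(1+o(1)),\quad\im T=-\frac{\gamma^2\eps^2}\omega(1+o(1)).
\]
In view of \eqref{e:ab}, $\im\alpha\,\re S=s+o(s)$ and $\im\beta\,\re T=-s+o(s)$. Subtracting these from \eqref{e:im} yields
\[
\re\alpha\,\im S=s+o(s),\qquad\re\beta\,\im T=-s+o(s).
\]
Since $\im S>0>\im T$, both $\re\alpha$ and $\re\beta$ are positive.
\end{proof}

\begin{theorem}\label{t:pq}
Let $\gamma\in\left]\gl,\gu\right[$, and let $2<q\le p\le\infty$ satisfy $1/p+1/q<1/2$. Then there are step sizes in $[\gl,\gu]$ with $(\gamma_n-\gamma)\in\ell^p$ and $(\delta_n)\in\ell^q$, and a problem \eqref{e:prob} with bounded linear operators and a unique solution, for which \eqref{e:RFB} has an unbounded trajectory.
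\end{theorem}

\begin{proof}
After decreasing $p$ and $q$ if necessary, we may assume that they are finite. Choose $a>1/p$ and $b>1/q$ with $a<b$ and $a+b<1/2$. We shall select large integers $N_j\ge2^j$, $j\ge1$, one after another. Apply Lemma~\ref{l:floq} with
\[
\eps_j=N_j^{-a},\qquad P_j=\lceil N_j^{b-a}\rceil,
\]
and denote the resulting objects by $\omega_j,s_j,\zeta_j,\alpha_j,\beta_j$. Let $L_j\in[N_j,2N_j]$ be a multiple of $P_j$, set $n_1=0$ and $n_{j+1}=n_j+L_j$, and define the $j$th block of step sizes by
\[
\gamma_{n_j+m-1}=\frac\gamma{1+2\eps_j\cos m\omega_j}\qquad(1\le m\le L_j).
\]
These lie in $[\gl,\gu]$ when $N_j$ is large. Inside the block, $|\gamma_n-\gamma|=\mathcal O(N_j^{-a})$ and $|\delta_n|=\mathcal O(\eps_j\omega_j)=\mathcal O(N_j^{-b})$. The jump to the next block is $\mathcal O(\eps_j+\eps_{j+1})$. Since $ap>1$, $bq>1$ and $N_j\ge2^j$, we get $(\gamma_n-\gamma)\in\ell^p$ and $(\delta_n)\in\ell^q$.

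Let $\HH=\bigoplus_j\CC^2$, $B=\bigoplus_jB_0$ and $M=\bigoplus_jM_j$, where $M_j=\gamma^{-1}\diag(\alpha_j,\beta_j)$. Then $M$ is monotone and injective, and $\|M\|\le1$. On the $j$th summand and during the $j$th block, \eqref{e:red} with $\xi_n=0$ is \eqref{e:floq}. So the map $(x_{n_j},x_{n_j-1})\mapsto(x_{n_{j+1}},x_{n_{j+1}-1})$ has the eigenvalue $\zeta_j^{L_j}$. Furthermore, each step $(x_n,x_{n-1})\mapsto(x_{n+1},x_n)$ is invertible, because
\[
x_{n-1}=2x_n-x_{n+1}+B^{-1}\big((x_{n+1}-x_n)/\gamma_n+Mx_{n+1}\big),
\]
and its inverse has norm at most a constant $C_0$ that depends only on $\gl$. Consequently, the map $(x_0,x_{-1})\mapsto(x_{n_{j+1}},x_{n_{j+1}-1})$ has norm at least
\[
C_0^{-n_j}|\zeta_j|^{L_j}\ge C_0^{-n_j}(1+s_j^2)^{N_j/2}.
\]
Here $n_j$ depends only on $N_1,\dots,N_{j-1}$, while $N_js_j^2$ is of order $N_j^{1-2a-2b}$, with a positive exponent. We can therefore choose $N_j$ so that this norm exceeds $j$. The uniform boundedness principle completes the proof.
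\end{proof}

Combining the two sections, we obtain the thresholds stated in the introduction.

\begin{corollary}\label{c:main}
The following hold.
\begin{enumerate}
\item\label{c:i} Suppose that the strictly monotone runs of $(\gamma_n)$ have bounded length. This covers alternating sequences, and sequences that are constant on successive epochs of any lengths $\ge2$. Then
\[
(\gamma_n)\ \text{is admissible}\iff\sum(\gamma_{n+1}-\gamma_n)^2<\infty .
\]
\item\label{c:ii} Let $\gamma\in\left]\gl,\gu\right[$ and $1\le q\le p\le\infty$. Let $\mathcal C_{p,q}$ be the set of sequences in $[\gl,\gu]$ with $(\gamma_n-\gamma)\in\ell^p$ and $(\delta_n)\in\ell^q$. Then
\begin{align*}
\text{every sequence in $\mathcal C_{p,q}$ is admissible}&\iff q\le2,\\
\text{every sequence in $\mathcal C_{p,q}$ is deterministically admissible}&\iff\frac1p+\frac1q\ge\frac12 .
\end{align*}
\item\label{c:iii} Let $\gamma_n=\gamma+\eta(-1)^n(n+1)^{-a}\in[\gl,\gu]$, where $a,\eta>0$. This sequence is admissible if and only if $a>1/2$. It is deterministically admissible if $a>1/4$, and it is not if $a<1/4$.
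\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:i}: There is $L$ such that, for every $n\ge1$, some $k\in[n,n+L]$ satisfies $\delta_k\delta_{k+1}\le0$. Then $|\delta_k|\le|\delta_{k+1}-\delta_k|$, whence $|\delta_n|\le\sum_{j=n}^{n+L}|\delta_{j+1}-\delta_j|$. So $(\delta_{n+1}-\delta_n)\in\ell^2$ implies $(\delta_n)\in\ell^2$. Now apply Theorems~\ref{t:conv}\ref{t:i} and~\ref{t:noise}.

\ref{c:iii}: The first assertion follows from \ref{c:i}. If $a>1/4$, use Theorem~\ref{t:conv}\ref{t:ii} with $\tilde\gamma_n=\gamma$ and $p=q=4$. If $a<1/4$, then $Q_N$ is of order $N^{1-2a}$, and Theorem~\ref{t:plane}\ref{t:pii} applies.

\ref{c:ii}: If $q\le2$, both equivalences follow from Theorem~\ref{t:conv}\ref{t:i}. Let $q>2$. Then $\mathcal C_{p,q}$ contains the sequence of \ref{c:iii} with $a=1/2$ and small $\eta$, which is not admissible. The second equivalence follows from Theorem~\ref{t:conv}\ref{t:ii}, with $\tilde\gamma_n=\gamma$, and from Theorem~\ref{t:pq}.
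\end{proof}

\begin{remark}
We close with some comments on the scope of these results.
\begin{enumerate}
\item The interval $[\gl,\gu]$ is arbitrary. If it is short and lies below $(\sqrt2-1)/\mu$, then \eqref{e:tau} holds, and our examples meet every hypothesis of \cite[Theorem~3.5(i)]{NV} except the monotonicity of the step sizes. That hypothesis can thus be weakened to $\sum\delta_n^2<\infty$, but not to $\sum|\delta_n|^q<\infty$ for any $q>2$.
\item For $1/4<a\le1/2$, the step sizes of Corollary~\ref{c:main}\ref{c:iii} solve every problem with exact evaluations, and yet an unbiased noise of arbitrarily small total variance sends the iterates to infinity. In particular, the condition $\sum n\sigma_n^2<\infty$ in Theorem~\ref{t:conv}\ref{t:ii} cannot be replaced by $\sum\sigma_n^2<\infty$.
\item We do not classify every individual sequence. For sequences with long monotone runs, the necessary condition of Theorem~\ref{t:noise} is not sufficient: with $a=1/10$ and $b=1/3$, the second differences in the proof of Theorem~\ref{t:pq} are $\mathcal O(N_j^{a-2b})$ inside the $j$th block, and they are square summable. We also leave open whether the sequence of Corollary~\ref{c:main}\ref{c:iii} is deterministically admissible for $a=1/4$.
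\end{enumerate}
\end{remark}

\end{document}
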